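# A Short Proof of Attainment Feasibility in Robust Satisficing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A satisficer who predicts outcomes by linear regression faces uncertain coefficients as well as ambiguous residuals. Sim et al. (2021) show that their robust satisficing model is nevertheless feasible for every target attained empirically, given a Lipschitz reward, a full-rank design and a feasible baseline estimator. Their proof uses Lagrangian relaxation and a minimax exchange over a space of functions. We prove the theorem at full strength from one linear identity and the triangle inequality. The moment conditions of the ambiguity set are normal equations, so the perturbation of the residuals determines the perturbation of the coefficients. No duality, convexity or compactness is needed. We also show that our constant in the underlying inequality is the smallest possible when the baseline estimator and its predicted outcomes lie uniformly inside their constraint sets.

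*Key words:* robust satisficing, attainment feasibility, linear regression, normal equations

## 1. Introduction

A satisficer, in the sense of Simon (1955), seeks to meet a target rather than to maximize a reward. Brown and Sim (2009) axiomatize decision criteria for such preferences. Long et al. (2023) propose a data-driven model in which the expected shortfall from the target may grow at most linearly in the Wasserstein distance from the empirical distribution. For a Lipschitz reward, a decision that meets the target empirically is feasible in that model, with the Lipschitz constant as the rate of growth.

Feasibility is less evident when outcomes are predicted from observable factors. Kannan et al. (2022) build ambiguity sets around regression residuals and control the regression error through statistical assumptions. Sim et al. (2021) let the regression coefficients vary over a possibly unbounded set, and they penalize only the perturbation of the residuals. Their central guarantee, the attainment feasibility theorem (Theorem 2 in their paper), says that this penalty suffices. The proof dualizes the moment conditions, represents a norm by measurable dual-norm maps, and applies the minimax theorem of Sion (1958) under a compactness assumption on these maps. It then chooses multipliers and verifies a cancellation among five terms.

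We know of no other proof. The later journal article (Sim et al. 2025) describes a different formulation, with a separate fortification step for estimation uncertainty. We have not examined its proofs, and all our references to numbered results are to the working paper.

In this paper, we solve the moment conditions instead of dualizing them. They state that the change in the coefficients is the least squares regression of the change in the residuals on the factors. Substituting this formula and taking norms proves the theorem. Reading the same formula backwards gives distributions that approach the bound, under an interiority condition.

The ingredients are classical, and some appear in the work just cited. The weights in our formula are those of the least squares hat matrix (see, e.g., Hoaglin and Welsch 1978), and they also occur in the multipliers of Sim et al. (2021). Those authors solve the normal equations for unperturbed residuals in proving their Theorem 3. Our observation is that the same step, applied to an arbitrary perturbation, replaces their entire minimax argument. Splitting the error of a predicted scenario into a term at the new factor and a term at a historical factor is also used by Kannan et al. (2022, Lemma 4). The final Lipschitz step is the one in Sim et al. (2021, Theorem 1).

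**Notation.** We write $[S]:=\{1,\dots,S\}$ and fix an arbitrary norm $\|\cdot\|$ on $\mathbb R^N$. A tilde marks a random variable, $\mathbb E_{\mathbb P}$ is expectation under $\mathbb P$, and $\mathbf 1_A$ is the indicator of an event $A$.

## 2. The maximizer's baseline

We recall the setting of Sim et al. (2021). The decision is a pair $(x,y)\in\bar{\mathcal X}\subseteq\mathcal X\times\mathcal Y$, where the factors $y$ belong to a bounded set $\mathcal Y\subseteq\mathbb R^L$. Outcomes lie in $\mathcal Z\subseteq\mathbb R^N$. For some $\Lambda(x)\in[0,\infty)$, the reward satisfies

$$
|f(x,z_1)-f(x,z_2)|\le\Lambda(x)\|z_1-z_2\|\qquad\forall z_1,z_2\in\mathcal Z. \tag{1}
$$

The data are outcomes $\hat r_s\in\mathcal Z$ and factors $\hat v_s\in\mathbb R^L$, $s\in[S]$. We write $\bar y$ and $\bar v_s$ for the column vectors obtained by prepending a $1$ to $y$ and $\hat v_s$. The vectors $\bar v_s$ are assumed to span $\mathbb R^{L+1}$, so that

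$$
V:=\frac1S\sum_{s\in[S]}\bar v_s\bar v_s^\top
$$

is invertible. For a matrix $W$ in the set of admissible coefficients $\mathcal W\subseteq\mathbb R^{N\times(L+1)}$, define

$$
\xi(W,y,\epsilon):=W\bar y+\epsilon,\qquad
\hat\epsilon(W,s):=\hat r_s-W\bar v_s,\qquad
\hat\xi(W,y,s):=W\bar y+\hat\epsilon(W,s).
$$

These are the outcome under a residual $\epsilon$, the empirical residual, and the predicted outcome in scenario $s$.

**Definition 1 (Feasible baseline estimator).** A matrix $\hat W\in\mathcal W$ is a feasible baseline estimator if $\sum_{s\in[S]}\hat\epsilon(\hat W,s)=0$ and $\hat\xi(\hat W,y,s)\in\mathcal Z$ for all $y\in\mathcal Y$ and $s\in[S]$.

We fix such a matrix $\hat W$ throughout. It need not be the least squares estimator. A maximizer would optimize the empirical reward

$$
\hat f(x,y):=\frac1S\sum_{s\in[S]}f\big(x,\hat\xi(\hat W,y,s)\big)
$$

over $\bar{\mathcal X}$.

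## 3. The satisficer's guarantee

### Residual ambiguity

Let $\hat\sigma_n:=\frac1S\sum_{s\in[S]}\hat v_s\,\hat\epsilon_n(\hat W,s)$, $n\in[N]$, be the baseline factor-residual covariances.

**Definition 2 (Residual ambiguity set).** For $W\in\mathcal W$, the set $\mathcal F(W)$ consists of the distributions $\mathbb P$ of $(\tilde\epsilon,\tilde s)$ on $\mathbb R^N\times[S]$ with the following properties.

1. *Scenarios:* $\tilde s$ is uniform on $[S]$.
2. *Support:* Almost surely, $\xi(W,y,\tilde\epsilon)\in\mathcal Z$ and $\hat\xi(W,y,\tilde s)\in\mathcal Z$ for all $y\in\mathcal Y$.
3. *Moments:* $\tilde\epsilon$ is integrable, $\mathbb E_{\mathbb P}[\tilde\epsilon]=0$, and $\mathbb E_{\mathbb P}[\hat v_{\tilde s}\tilde\epsilon_n]=\hat\sigma_n$ for all $n\in[N]$.

The baseline residual $\hat\epsilon(\hat W,\tilde s)$ also has mean zero and covariances $\hat\sigma_n$. Hence, the moment conditions are equivalent to

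$$
\mathbb E_{\mathbb P}\Big[\big(\tilde\epsilon-\hat\epsilon(\hat W,\tilde s)\big)\bar v_{\tilde s}^\top\Big]=0. \tag{2}
$$

Given a target $\tau$, the *dissatisfaction* $\bar\rho(x,y)$ is the infimum of all $k\ge0$ such that

$$
\tau-\mathbb E_{\mathbb P}\big[f(x,\xi(W,y,\tilde\epsilon))\big]\le k\,\mathbb E_{\mathbb P}\big[\|\tilde\epsilon-\hat\epsilon(W,\tilde s)\|\big]
\qquad\forall\,\mathbb P\in\mathcal F(W),\ W\in\mathcal W. \tag{3}
$$

This is the dissatisfaction measure of Sim et al. (2021), evaluated at the target shortfall of $(x,y)$. The robust satisficing problem minimizes it over $\bar{\mathcal X}$, and is feasible when it is finite for some decision.

### Attainment feasibility

For $y\in\mathcal Y$, define

$$
\Phi^\star(y):=1+\max_{s\in[S]}\ \frac1S\sum_{j\in[S]}\big|\bar v_s^\top V^{-1}(\bar y-\bar v_j)\big|.
$$

**Theorem 1 (Attainment feasibility).** *In the setting of Section 2, let $y\in\mathcal Y$ and $\Phi\ge\Phi^\star(y)$. Then*

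$$
\mathbb E_{\mathbb P}\big[\|\xi(W,y,\tilde\epsilon)-\hat\xi(\hat W,y,\tilde s)\|\big]\le\Phi\,\mathbb E_{\mathbb P}\big[\|\tilde\epsilon-\hat\epsilon(W,\tilde s)\|\big]
\qquad\forall\,\mathbb P\in\mathcal F(W),\ W\in\mathcal W. \tag{4}
$$

*Moreover, if $(x,y)\in\bar{\mathcal X}$ and $\hat f(x,y)\ge\tau$, then $\bar\rho(x,y)\le\Phi\Lambda(x)$.*

*Proof.* Fix $W\in\mathcal W$ and $\mathbb P\in\mathcal F(W)$. Put $D:=W-\hat W$ and $\tilde\delta:=\tilde\epsilon-\hat\epsilon(W,\tilde s)$. Then $\tilde\epsilon-\hat\epsilon(\hat W,\tilde s)=\tilde\delta-D\bar v_{\tilde s}$, so (2) says that

$$
D=\mathbb E_{\mathbb P}\big[\tilde\delta\,\bar v_{\tilde s}^\top\big]V^{-1}. \tag{5}
$$

Since $\xi(W,y,\tilde\epsilon)-\hat\xi(\hat W,y,\tilde s)=\tilde\delta+D(\bar y-\bar v_{\tilde s})$, the triangle inequality and (5) bound the left side of (4) by

$$
\begin{aligned}
\mathbb E_{\mathbb P}\big[\|\tilde\delta\|\big]+\frac1S\sum_{j\in[S]}\|D(\bar y-\bar v_j)\|
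&\le\mathbb E_{\mathbb P}\bigg[\|\tilde\delta\|\Big(1+\frac1S\sum_{j\in[S]}\big|\bar v_{\tilde s}^\top V^{-1}(\bar y-\bar v_j)\big|\Big)\bigg]\\
&\le\Phi\,\mathbb E_{\mathbb P}\big[\|\tilde\delta\|\big].
\end{aligned}
$$

This proves (4). Both outcomes compared in (4) lie in $\mathcal Z$ almost surely. Hence, if $\hat f(x,y)\ge\tau$, then (1) and (4) give

$$
\begin{aligned}
\tau-\mathbb E_{\mathbb P}\big[f(x,\xi(W,y,\tilde\epsilon))\big]
&\le\mathbb E_{\mathbb P}\big[f(x,\hat\xi(\hat W,y,\tilde s))-f(x,\xi(W,y,\tilde\epsilon))\big]\\
&\le\Phi\Lambda(x)\,\mathbb E_{\mathbb P}\big[\|\tilde\delta\|\big],
\end{aligned}
$$

which is (3) with $k=\Phi\Lambda(x)$. $\square$

Theorem 1 contains Theorem 2 of Sim et al. (2021). Inequality (4) is the one established in their Appendix B, where they require

$$
\Phi\ge1+\max_{y\in\mathcal Y,\ s\in[S]}\ \sum_{j\in[S]}\big|\bar v_s^\top V^{-1}(\bar y-\bar v_j)\big|.
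$$

Our condition has an average over $j$ in place of their sum, so every such $\Phi$ is admissible in Theorem 1. Some steps of their proof appear to use $V$ without the factor $1/S$. Under that reading, their threshold equals $\sup_{y\in\mathcal Y}\Phi^\star(y)$ and is again covered. We therefore regard the factor $S$ as a matter of normalization.

The proof places no condition on the shape of $\mathcal Z$ or $\mathcal W$, and it does not use their strong duality assumption. Identity (5) also gives their uniqueness result (Theorem 3 in their paper).

**Corollary 1 (Uniqueness of the baseline).** *For $W\in\mathcal W$ and $\mathbb P\in\mathcal F(W)$, the penalty $\mathbb E_{\mathbb P}[\|\tilde\epsilon-\hat\epsilon(W,\tilde s)\|]$ vanishes if and only if $W=\hat W$ and $\tilde\epsilon=\hat\epsilon(\hat W,\tilde s)$ almost surely. This pair is admissible.*

*Proof.* If the penalty vanishes, then $\tilde\delta=0$ almost surely, and (5) gives $D=0$. The converse is immediate. Definition 1 and (2) show that the distribution of $(\hat\epsilon(\hat W,\tilde s),\tilde s)$, with $\tilde s$ uniform, belongs to $\mathcal F(\hat W)$. $\square$

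### The best constant

The value of $\Phi$ has a role beyond feasibility, because it is a coefficient in the lifted ambiguity set that Sim et al. (2021) use for adaptive linear optimization. The next result, which is not needed for Theorem 1, shows that our estimate of (4) loses nothing when the baseline has room to move.

**Theorem 2 (Sharpness at an interior baseline).** *In the setting of Section 2, suppose that $\hat W$ is an interior point of $\mathcal W$. Suppose also that, for some $r>0$,*

$$
\hat\xi(\hat W,y',s)+e\in\mathcal Z\qquad\forall\,y'\in\mathcal Y,\ s\in[S],\ \|e\|\le r.
$$

*Then, for each $y\in\mathcal Y$, inequality (4) holds if and only if $\Phi\ge\Phi^\star(y)$.*

The proof is in Appendix A. The hypotheses hold, for instance, when the coefficients and outcomes are unrestricted. The theorem concerns (4) only. For a particular reward function, the dissatisfaction may be smaller than $\Phi^\star(y)\Lambda(x)$.

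## A. Proof of results

### Proof of Theorem 2

Sufficiency is Theorem 1. For necessity, we concentrate the perturbation on a rare event, as in the standard computation of an $L^1$ operator norm.

Let $t\in[S]$ attain the maximum in $\Phi^\star(y)$ and put $h_j:=\bar v_t^\top V^{-1}(\bar y-\bar v_j)$, so that $\Phi^\star(y)=1+\frac1S\sum_{j\in[S]}|h_j|$. Fix $u\in\mathbb R^N$ with $\|u\|=r/2$. For $p\in(0,1/S)$, let $\tilde s$ be uniform on $[S]$ and, using auxiliary randomness, choose an event $A\subseteq\{\tilde s=t\}$ of probability $p$. Define

$$
\tilde\delta:=\mathbf 1_A\,u,\qquad D:=p\,u\,\bar v_t^\top V^{-1},\qquad W:=\hat W+D,\qquad\tilde\epsilon:=\hat\epsilon(W,\tilde s)+\tilde\delta,
$$

and let $\mathbb P$ be the distribution of $(\tilde\epsilon,\tilde s)$.

We first check that this pair is admissible for small $p$. Since $\mathbb E_{\mathbb P}[\tilde\delta\,\bar v_{\tilde s}^\top]=p\,u\,\bar v_t^\top=DV$ and $\tilde\epsilon-\hat\epsilon(\hat W,\tilde s)=\tilde\delta-D\bar v_{\tilde s}$, the moment conditions (2) hold. As $p\to0$, we have $D\to0$. Because $\mathcal Y$ is bounded, every sufficiently small $p$ gives $W\in\mathcal W$ and

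$$
\|D(\bar y'-\bar v_s)\|\le r/2\qquad\forall\,y'\in\mathcal Y,\ s\in[S].
$$

Both $\hat\xi(W,y',\tilde s)$ and $\xi(W,y',\tilde\epsilon)$ are then within distance $r$ of $\hat\xi(\hat W,y',\tilde s)$, so they lie in $\mathcal Z$. Thus $\mathbb P\in\mathcal F(W)$.

The penalty equals $p\|u\|$, and

$$
\xi(W,y,\tilde\epsilon)-\hat\xi(\hat W,y,\tilde s)=\tilde\delta+D(\bar y-\bar v_{\tilde s})=(\mathbf 1_A+p\,h_{\tilde s})\,u.
$$

Splitting the expectation over $A$ and its complement, inequality (4) requires

$$
\Phi\ \ge\ \frac1p\,\mathbb E\big[|\mathbf 1_A+p\,h_{\tilde s}|\big]=|1+p\,h_t|+\frac1S\sum_{j\in[S]}|h_j|-p\,|h_t|.
$$

Letting $p\to0$ gives $\Phi\ge\Phi^\star(y)$. $\square$
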